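\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\renewcommand{\P}{\mathrm P}
\newcommand{\E}{\mathrm E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cV}{\mathcal V_K}
\newcommand{\cE}{\mathcal E}
\newcommand{\one}{\mathbf 1}
\newcommand{\hw}{\widehat w}
\newcommand{\hQ}{\widehat Q}
\newcommand{\hPi}{\widehat\Pi}
\newcommand{\htau}{\widehat\tau_{\mathrm{imp}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\allowdisplaybreaks

\begin{document}

\title{When is imputation all you need?\\
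A necessary and sufficient condition for the efficiency of\\
least-squares sieve imputation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Least-squares sieve imputation is consistent for the average treatment effect with
$o(n/\log n)$ basis functions, yet the efficiency theorem of Han and Ding allows only
$o(\sqrt n)$ of them. This paper determines when the same estimator, without sample
splitting or bias correction, is efficient in the whole range. The answer depends on the
mean implicit weight, which is the expected weight that the regression gives to a unit
with given covariates. The estimator is efficient in mean, uniformly over outcome
regressions with a given vanishing approximation error, if and only if the $L^2$ distance
between this function and the inverse propensity score tends to zero and its product with
that error is $o(n^{-1/2})$. Exact smoothness thresholds follow. Let the outcome
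regressions, the propensity score, and the density of the $d$ covariates have H\"older
exponents $s_m$, $s_e$, and $s_f$. Spline imputation can be tuned to be efficient exactly
when $2s_m+s_e>d$. For periodic classes, trigonometric imputation can be so tuned exactly
when $2s_m+s_e+\min(s_e,s_f)>d$.
\end{abstract}

\section{Introduction}

A simple way to estimate an average treatment effect (ATE) is to run a least-squares
regression in each treatment arm, fill in the unobserved potential outcomes with fitted
values, and average. \citet{hahn} showed that nonparametric imputation can attain the
semiparametric efficiency bound. \citet{inr} proved this for least squares on a growing
set of basis functions, and \citet{wang} did so for a mean with missing responses. The
population bias of such series estimators is a product of two approximation errors, an
observation that goes back to \citet{newey94}.

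\citet{hd} recently explained these facts through the weights that least squares assigns
implicitly. The weights balance the sieve exactly, and their population version is the
projection of the inverse propensity score onto the sieve. Their Theorem~3.2 deduces
efficiency from three conditions: a product rate for the two approximation errors, a
uniform bound on the population weights, and $\zeta_K^2K\log(2K)/n\to0$, where $K$ is the
dimension of the sieve and $\zeta_K\gtrsim\sqrt K$ is its envelope. The last condition
forces $K=o(\sqrt n)$. Their consistency result needs only $\zeta_K^2\log(2K)/n\to0$.

The gap matters because rough regression functions require large sieves. Once $K$ exceeds
$\sqrt n$, the influence of each observation on its own weight can produce a first-order
bias. The usual response is to change the estimator, by cross-fitting or by higher-order
corrections \citep{nr,lmnr}. We keep the estimator as it is and ask when it is efficient.

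The answer is obtained by replacing the population weight with the \emph{mean implicit
weight}, the conditional expectation of a unit's realized weight given its own covariates
and treatment. When $\zeta_K^2\log n/n\to0$, we show that
\begin{enumerate}[itemsep=0pt,label=(\roman*)]
\item the bias is an inner product between the outcome approximation residual and the
error of the mean implicit weight as an approximation to the inverse propensity score
(Theorem~\ref{thm:bias});
\item one product-rate condition on these two errors replaces the three conditions of
\citet{hd}, and it is necessary as well as sufficient (Theorem~\ref{thm:main});
\item the condition can be evaluated sharply for splines and for trigonometric
polynomials, and these two sieves have different efficiency thresholds although they have
the same approximation rates (Theorem~\ref{thm:holder}).
\end{enumerate}
To illustrate (iii), suppose that the outcome regressions, the propensity score, and the
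covariate density are periodic functions of $d$ variables with common smoothness $s$. The
theorem of \citet{hd} requires $s>d/2$. The exact requirement is $s>d/3$ for splines and
$s>d/4$ for trigonometric polynomials. The value $d/4$ is the minimax threshold for
root-$n$ estimation found by \citet{robins09}.

We take the estimator, its weighting representation, and the basic assumptions from
\citet{hd}. The closest earlier analysis with large $K$ is that of \citet{nr}, who bound
the remainder of a cross-fitted spline plug-in estimator from above. Our
Corollary~\ref{cor:explicit} and our upper bound for splines are, up to a logarithm, the
counterparts of their bound without cross-fitting; see also the linearization results of
\citet{bcck}. The contributions of this paper are the necessary and sufficient condition,
the lower bounds, and the analysis of the trigonometric sieve.

\subsection{Other related work}

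Three further lines of work are relevant. The first concerns \emph{efficiency under
minimal smoothness}. The empirical higher-order influence function estimators of
\citet{lmnr} are efficient whenever $s_m+s_e>d/2$, with no smoothness of the covariate
density. \citet{llgl} remove the sample splitting for the Gram matrix when
$K\lesssim n/\log^3n$, the outcomes are bounded, and the sieve projection is bounded in
the supremum norm. Both use $U$-statistics of growing order. Among simpler estimators of
a mean with missing outcomes, those of \citet{nr} reach the minimal condition when both
exponents are at most one or when $s_m\ge d/2$. For a general common smoothness $s$,
their bounds require $s>d/3$ with single cross-fitting and $s>2d/7$ with double
cross-fitting. These papers study estimators other than the one considered here.

The second concerns \emph{undersmoothing and sample splitting}. When two nuisance
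functions are fitted on independent samples, the bias of a doubly robust estimator
depends on their biases and not on their mean squared errors \citep{nr,mcclean}.
Theorem~\ref{thm:bias} has the same form, but only one regression is fitted per arm and
all of the data are used. \citet{mm} obtain sharp bias rates for wavelet estimators of
the expected conditional covariance. Their projections use the covariate density in place
of the sample Gram matrix, and they incur a bias of order $K/n$ without splitting.

The third concerns \emph{regression with many covariates}. A bias driven by leverages
appears in two-step estimation \citep{cjm} and in regression adjustment for randomized
experiments \citep{ld,lyw}, where \citet{song} corrects it by a Neumann series. The
leading term in Proposition~\ref{prop:weight} is the observational analogue of that bias.
The leading term does not determine efficiency over the whole range of $K$, because the
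later terms can also exceed $n^{-1/2}$. The mean implicit weight accounts for all of them.

\subsection{Paper organization}

Section~\ref{sec:setup} describes the model and the estimator. Section~\ref{sec:main}
introduces the mean implicit weight and states the results. Section~\ref{sec:disc}
discusses their scope, and Section~\ref{sec:proofs} proves them.

\section{Setup and sieve imputation}\label{sec:setup}

\subsection{Causal setup}

Let $X\in\mathcal X\subseteq\mathbb R^d$ be the covariates, $W\in\{0,1\}$ the treatment,
and $Y(0),Y(1)$ the potential outcomes. Put $Y:=Y(W)$ and $e(x):=\P(W=1\mid X=x)$. The
target is $\tau:=\E\{Y(1)-Y(0)\}$. For $\omega\in\{0,1\}$, write
\[
\delta_\omega:=\one(W=\omega),\quad \pi_\omega(x):=\P(W=\omega\mid X=x),\quad
\rho_\omega:=1/\pi_\omega-1,\quad m_\omega(x):=\E\{Y(\omega)\mid X=x\}.
\]

\begin{assumption}[Sampling, unconfoundedness, and overlap]\label{ass:dgp}
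The data $(X_i,W_i,Y_i)_{i=1}^n$ are independent copies of $(X,W,Y)$. The pair
$\{Y(0),Y(1)\}$ is independent of $W$ given $X$, and $c_e\le e\le1-c_e$ on $\mathcal X$
for a constant $c_e>0$.
\end{assumption}

\begin{assumption}[Moments]\label{ass:mom}
For a constant $C_Y>0$ and both arms, $\sup_x\Var\{Y(\omega)\mid X=x\}\le C_Y$ and
$\E\{m_\omega(X)^2\}\le C_Y$.
\end{assumption}

The efficient influence function \citep{hahn} is
\[
\psi:=m_1(X)-m_0(X)-\tau+\frac{W\{Y-m_1(X)\}}{e(X)}-\frac{(1-W)\{Y-m_0(X)\}}{1-e(X)},
\]
and the efficiency bound is $V_{\rm eff}:=\E\psi^2$. We write $\PP_n$ for the empirical
measure, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_\infty$ for the
supremum over $\mathcal X$. The inner product
$\langle g,h\rangle_\omega:=\E\{\delta_\omega g(X)h(X)\}$ has norm $\|\cdot\|_\omega$.

\subsection{Sieve regression-based imputation}

Let $V_K:\mathcal X\to\mathbb R^K$ be a vector of basis functions with span $\cV$, where
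$K=K_n$. Put $\zeta_K:=\sup_x\|V_K(x)\|$ and
\[
Q_K:=\E(V_KV_K^\top),\qquad Q_\omega:=\E(\delta_\omega V_KV_K^\top),\qquad
\hQ_\omega:=\PP_n(\delta_\omega V_KV_K^\top).
\]

\begin{assumption}[Sieve regularity]\label{ass:sieve}
(i) $1\in\cV$. (ii) The eigenvalues of $Q_K$ lie in a fixed interval
$[c_Q,C_Q]\subset(0,\infty)$. (iii) $\zeta_K^2\log n/n\to0$.
\end{assumption}

These are the assumptions under which \citet{hd} prove consistency, except that they have
$\log(2K)$ in (iii). The two versions of (iii) are equivalent whenever $\zeta_K$ grows at
most polynomially in $K$, and Corollary~\ref{cor:explicit} uses theirs. The law of the
data may change with $n$. All constants in $\lesssim$ and $\asymp$, and all $o(\cdot)$
terms, are uniform over laws that satisfy the assumptions with the same constants. The
symbol $\nu_n$ denotes a sequence that is $O(n^{-k})$ for every $k$; it may change from
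line to line.

The fitted regression in arm $\omega$ is
$\widehat m_\omega:=V_K^\top\hQ_\omega^{-1}\PP_n(\delta_\omega V_KY)$, and the imputation
estimator is
\[
\htau:=\widehat\mu_1-\widehat\mu_0,\qquad
\widehat\mu_\omega:=\PP_n\{\delta_\omega Y+(1-\delta_\omega)\widehat m_\omega(X)\}.
\]
It may be defined arbitrarily when a Gram matrix is singular. With the implicit weight
$\hw_\omega:=V_K^\top\hQ_\omega^{-1}\PP_nV_K$, the normal equations give
\begin{equation}\label{eq:balance}
\widehat\mu_\omega=\PP_n(\delta_\omega\hw_\omega Y),\qquad
\PP_n(\delta_\omega\hw_\omega a)=\PP_na\quad\text{for all }a\in\cV;
\end{equation}
see \citet[Proposition~3.1]{hd} and \citet{cz}. Let $\Pi_\omega$ be the orthogonal
projection onto $\cV$ under $\langle\cdot,\cdot\rangle_\omega$. The population weight,
the outcome residual, and the two approximation errors are
\[
w_\omega:=\Pi_\omega(1/\pi_\omega),\quad r_\omega:=m_\omega-\Pi_\omega m_\omega,\quad
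\Delta_{m,\omega}:=\|r_\omega\|_\omega,\quad
\Delta_{\rho,\omega}:=\|w_\omega-1/\pi_\omega\|_\omega
=\|(I-\Pi_\omega)\rho_\omega\|_\omega.
\]
Finally, let
\[
R_n:=\htau-\tau-\PP_n\psi.
\]
We call $\htau$ \emph{efficient} if $\sqrt nR_n\to0$ in probability. For a fixed law,
this gives $\sqrt n(\htau-\tau)\to N(0,V_{\rm eff})$ in distribution.
\citet[Theorem~3.2]{hd} prove efficiency when, for both arms,
\begin{gather}
\Delta_{m,\omega}\to0,\qquad\Delta_{\rho,\omega}\to0,\qquad
\sqrt n\,\Delta_{m,\omega}\Delta_{\rho,\omega}\to0,\label{eq:hd1}\\
\zeta_K^2K\log(2K)/n\to0,\qquad\|w_\omega\|_\infty=O(1).\label{eq:hd2}
\end{gather}

\section{Main results}\label{sec:main}

\subsection{The mean implicit weight}

Least-squares weights need not be integrable, so we take expectations on the event
\[
\cE:=\{Q_\omega/2\preceq\hQ_\omega\preceq2Q_\omega\text{ for }\omega=0,1\},
\]
whose complement has probability at most $\nu_n$. Define the \emph{mean implicit weight}
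and its error by
\[
\overline w_\omega(x):=\E\{\one_\cE\,\hw_\omega(X_1)\mid X_1=x,\,W_1=\omega\},\qquad
v_\omega:=\overline w_\omega-1/\pi_\omega,\qquad\Gamma_\omega:=\|v_\omega\|_\omega.
\]
The conditional expectation is defined for every $x$ by placing the first unit at
$(x,\omega)$ and averaging over the others. These quantities depend on $n$, the sieve,
and the law of $(X,W)$, but not on the outcomes.

Although each realized $\hw_\omega$ lies in $\cV$, the function $\overline w_\omega$
usually does not, because $x$ is both the evaluation point and a data point. The size of
this effect is described by the leverage function
$\ell_\omega:=V_K^\top Q_\omega^{-1}V_K$.

\begin{proposition}\label{prop:weight}
Under Assumptions~\ref{ass:dgp} and \ref{ass:sieve},
$\|\Pi_\omega v_\omega\|_\omega\le\nu_n$ and
\[
\big\|v_\omega+(I-\Pi_\omega)\{\rho_\omega(1+\ell_\omega/n)\}\big\|_\omega
=o\big(\Delta_{\rho,\omega}+\zeta_K\sqrt K/n\big).
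\]
In particular, $\Gamma_\omega=\{1+o(1)\}\Delta_{\rho,\omega}+O(\zeta_K\sqrt K/n)$.
\end{proposition}

To first order, then, the function that the sieve has to approximate is the propensity
odds multiplied by $1+\ell_\omega/n$.

\subsection{A product bias for the sample estimator}

Theorem~3.1 of \citet{hd} shows that the bias of the population imputation functional in
arm $\omega$ is $\langle w_\omega-1/\pi_\omega,r_\omega\rangle_\omega$. For the estimator
itself, the corresponding quantity is
\[
B_\omega:=\langle\overline w_\omega-1/\pi_\omega,\,r_\omega\rangle_\omega,\qquad
|B_\omega|\le\Gamma_\omega\Delta_{m,\omega}.
\]
Some of our conclusions are sharper under the next condition, which is imposed only where
it is named. It holds for the sieves of Section~\ref{sec:holder}.

\begin{assumption}[No narrow spikes]\label{ass:spike}
For a constant $c_s>0$, every $a\in\cV$ satisfies
$\P\{|a(X)|\ge c_s\|a\|_\infty\}\ge c_s/\zeta_K^2$.
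\end{assumption}

\begin{theorem}[Product bias and remainder]\label{thm:bias}
Under Assumptions~\ref{ass:dgp}--\ref{ass:sieve},
$|\E(\one_\cE R_n)-(B_1-B_0)|\le\nu_n$ and
\[
\E\big\{\one_\cE|R_n-(B_1-B_0)|\big\}\lesssim\sum_{\omega=0}^1\left\{
\frac{\Delta_{m,\omega}+\Delta_{\rho,\omega}+\sqrt{K/n}}{\sqrt n}
+\kappa_n\Gamma_\omega\Delta_{m,\omega}\right\}
\]
with $\kappa_n=1$. Under Assumption~\ref{ass:spike}, the bound holds with
$\kappa_n=\zeta_K/\sqrt n$, which tends to zero.
\end{theorem}

The formula for the mean is elementary, and the content of the theorem is the second
bound. The realized weights typically differ from $1/\pi_\omega$ by at least $\sqrt{K/n}$
in $L^2$, which can be far larger than $\Gamma_\omega$. Only the error of their mean is
multiplied by $\Delta_{m,\omega}$. No bound on the weights or on the Lebesgue constant of
the sieve is assumed.

\subsection{Semiparametric efficiency}

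Fix the law of $(X,W)$ and the sieve for each $n$, and let
$\eta_\omega=\eta_{\omega,n}\ge0$ tend to zero. Let $\mathcal M_n$ be the set of laws
that have this distribution of $(X,W)$, satisfy Assumptions~\ref{ass:dgp} and
\ref{ass:mom}, and have $\Delta_{m,\omega}\le\eta_\omega$ for both arms.

\begin{theorem}[Necessary and sufficient condition for efficiency]\label{thm:main}
Suppose that Assumptions~\ref{ass:dgp} and \ref{ass:sieve} hold. The following are
equivalent:
\begin{enumerate}[itemsep=0pt,label=(\alph*)]
\item $\Gamma_\omega\to0$ and $\sqrt n\,\eta_\omega\Gamma_\omega\to0$ for both arms;
\item $\sup_{\mathcal M_n}\E(\one_\cE\sqrt n|R_n|)\to0$.
\end{enumerate}
They imply
\begin{enumerate}[itemsep=0pt,label=(\alph*),start=3]
\item $\sup_{\mathcal M_n}\P(\sqrt n|R_n|>y)\to0$ for every $y>0$.
\end{enumerate}
Under Assumption~\ref{ass:spike}, all three are equivalent. In every case, the largest
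bias is
\begin{equation}\label{eq:worst}
\sup_{\mathcal M_n}|B_1-B_0|=\eta_0\Gamma_0+\eta_1\Gamma_1+O(\nu_n).
\end{equation}
\end{theorem}

Taking $\eta_\omega=\Delta_{m,\omega}$ shows that $\htau$ is efficient whenever
\begin{equation}\label{eq:new}
\Delta_{m,\omega}\to0,\qquad\Gamma_\omega\to0,\qquad
\sqrt n\,\Delta_{m,\omega}\Gamma_\omega\to0\qquad(\omega=0,1).
\end{equation}
This is \eqref{eq:hd1} with $\Gamma_\omega$ in place of $\Delta_{\rho,\omega}$, and
nothing remains of \eqref{eq:hd2}. The crude bound on $\Gamma_\omega$ in
Proposition~\ref{prop:weight} leads to the following explicit condition, which contains
Theorem~3.2 of \citet{hd}.

\begin{corollary}\label{cor:explicit}
Suppose that Assumptions~\ref{ass:dgp}, \ref{ass:mom}, and \ref{ass:sieve}(i)--(ii) hold
and that $\zeta_K^2\log(2K)/n\to0$. If \eqref{eq:hd1} holds and
$\zeta_K^2K\Delta_{m,\omega}^2/n\to0$ for both arms, then $\htau$ is efficient.
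\end{corollary}

Inference requires no further condition. Let $\widehat\psi$ be $\psi$ with
$(m_\omega,1/\pi_\omega,\tau)$ replaced by $(\widehat m_\omega,\hw_\omega,\htau)$.

\begin{corollary}\label{cor:ci}
Consider a fixed law with $V_{\rm eff}>0$ that satisfies
Assumptions~\ref{ass:dgp}--\ref{ass:sieve} and \eqref{eq:new}. Then
$\sqrt n(\htau-\tau)/(\PP_n\widehat\psi^2)^{1/2}\to N(0,1)$ in distribution.
\end{corollary}

\subsection{Exact smoothness thresholds}\label{sec:holder}

Let $\mathcal X=[0,1]^d$. Fix $s_m,s_e,s_f>0$ and constants $c_e<1/2$ and $0<c_f<1<C_H$.
Let $\mathcal P$ consist of the laws that satisfy Assumptions~\ref{ass:dgp} and
\ref{ass:mom}, under which $X$ has a density $f\ge c_f$, and for which the H\"older norms
of $m_\omega$, $e$, and $f$, of orders $s_m$, $s_e$, and $s_f$ respectively, are at most
$C_H$. We consider two sieves, both of dimension $K\asymp J^d$.
\begin{itemize}[itemsep=0pt]
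\item The \emph{spline sieve} consists of tensor-product splines of a fixed degree
$p\ge\max(s_m,s_e)$ on $J$ equal intervals per coordinate. The knots may be simple, or the
polynomial pieces may be unconstrained.
\item The \emph{trigonometric sieve} consists of the $1$-periodic trigonometric
polynomials of degree at most $J$ in each coordinate. For this sieve, the H\"older norms
defining $\mathcal P$ are those of the periodic extensions.
\end{itemize}

\begin{theorem}[Sharp bias rates]\label{thm:holder}
Let $K\to\infty$ and $K\log n/n\to0$. Put $s_*:=0$ for the spline sieve and $s_*:=s_f$
for the trigonometric sieve, and let
\[
\beta_n:=K^{-(s_m+s_e)/d}+\frac Kn\,K^{-(s_m+s_*)/d}.
\]
Then
\[
\sup_{\mathcal P}|B_1-B_0|\asymp\beta_n,\qquad
\sup_{\mathcal P}\E\big\{\one_\cE|R_n-(B_1-B_0)|\big\}=o(\beta_n+n^{-1/2}).
\]
Hence $\htau$ is efficient uniformly over $\mathcal P$ if and only if
$\sqrt n\beta_n\to0$. If $\sqrt n\beta_n\to\infty$, it is not uniformly root-$n$
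consistent.
\end{theorem}

\begin{corollary}[Thresholds]\label{cor:threshold}
Some sequence $K\to\infty$ with $K\log n/n\to0$ makes $\htau$ efficient uniformly over
$\mathcal P$ if and only if
\[
2s_m+s_e>d\quad\text{(spline sieve)},\qquad
2s_m+s_e+\min(s_e,s_f)>d\quad\text{(trigonometric sieve)}.
\]
\end{corollary}

By comparison, \eqref{eq:hd1} and \eqref{eq:hd2} can hold uniformly over $\mathcal P$
only if $s_m+s_e>d$.

\begin{remark}
The two sieves differ in how their leverage behaves. Spline leverage oscillates between
the knots, and the resulting bias is present even in a randomized experiment with uniform
covariates. The trigonometric sieve is invariant under translations, so its mean implicit
weight varies with $x$ only because the law of $(X,W)$ does. It therefore inherits the
smoothness of that law, although neither $e$ nor $f$ is estimated.
\end{remark}

\begin{remark}
When $s_f\ge s_e$, the trigonometric threshold is $s_m+s_e>d/2$, the condition attained
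by the higher-order estimators of \citet{lmnr}. The exponents need not be known: the
single choice $K\asymp n/\log^2n$ is efficient whenever $s_m+\min(s_e,s_f)>d/2$.
\end{remark}

\section{Discussion}\label{sec:disc}

The weighting view of imputation remains valid for sieves much larger than $\sqrt n$,
provided the population weight is replaced by the mean of the realized weight. Efficiency
is then equivalent to a product rate. One consequence is that a basis should be judged by
its leverage function as well as by its approximation power. Splines and trigonometric
polynomials estimate a smooth periodic regression at the same rate, but they do not
estimate its average equally well.

The results have limits. Our lower bounds concern the least-squares imputation estimator,
and corrected estimators can be efficient where it is not. The trigonometric upper bound
uses periodicity and smoothness of the covariate density, neither of which \citet{lmnr}
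need. We do not know whether some sieve on the cube has the same threshold for
nonperiodic classes. For sieves with narrow spikes, necessity is proved for convergence
in mean but not for convergence in probability. Finally, the sieve is chosen without
reference to the data, so the question of \citet{hd} about learned features is not
addressed here.

\section{Proofs}\label{sec:proofs}

We fix an arm and drop $\omega$ from the notation, except in norms and inner products.
Throughout, $n$ is sufficiently large. Put $V:=Q_\omega^{-1/2}V_K$ and
$\zeta:=\sup_x\|V(x)\|$. Overlap and Assumption~\ref{ass:sieve}(ii) give
\[
\E(\delta VV^\top)=I,\qquad\E(VV^\top)\preceq I/c_e,\qquad\ell=\|V\|^2,\qquad
K=\E(\delta\ell)\le\zeta^2\asymp\zeta_K^2.
\]
Write $\hQ:=\PP_n(\delta VV^\top)$, $G:=\hQ^{-1}$, and $\|h\|_n^2:=\PP_n(\delta h^2)$.
Let $\hPi h:=V^\top G\,\PP_n(\delta Vh)$ be the least-squares fit to $h$. A subscript
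``$-$'' on an empirical average means that the first unit is omitted while the factor
$1/n$ is kept.

We use the matrix Chernoff inequality \citep[Theorem~1.1]{tropp}. Let $S$ be a sum of
independent positive semidefinite $K\times K$ matrices of norm at most $z_0$, and let
$\mu_{\min}$ and $\mu_{\max}$ be the extreme eigenvalues of $\E S$. Then
\begin{equation}\label{eq:chernoff}
\P\{\lambda_{\max}(S)\ge y\mu_{\max}\}\le K\{\exp(y-1)/y^y\}^{\mu_{\max}/z_0}
\qquad(y\ge1),
\end{equation}
and the same bound, with $\mu_{\min}$ in the exponent, holds for
$\P\{\lambda_{\min}(S)\le y\mu_{\min}\}$ when $0<y\le1$. Let $\cE_-$ be the event that
$Q_\omega/2\preceq\hQ_{\omega,-}\preceq3Q_\omega/2$ for both arms. Since $\zeta^2/n\to0$,
it implies $\cE$ whatever the value of the first unit. Thus
\begin{equation}\label{eq:event}
\P(\cE^c)\le\P(\cE_-^c)\le4K\exp(-cn/\zeta^2)\le\nu_n,\qquad\|\hQ_--I\|=o_\P(1).
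\end{equation}
On $\cE$, for every function $h$,
\begin{equation}\label{eq:det1}
\|G\|\le2,\qquad\PP_n(VV^\top)\preceq(2/c_e)I,\qquad
\|\PP_n(Vh)\|^2\le(2/c_e)\PP_nh^2,
\end{equation}
and consequently
\begin{equation}\label{eq:det2}
\|\hw\|_n\lesssim1,\qquad\|\hw\|_\infty\lesssim\zeta,\qquad
\zeta^{-1}\|\hPi h\|_\infty\le\|\hPi h\|_\omega\le\sqrt2\,\|h\|_n.
\end{equation}

Put $\varepsilon:=Y(\omega)-m(X)$ and
\[
N:=\one_\cE\,\PP_n\{\delta(\hw-1/\pi)\varepsilon\},\qquad
T(h):=\one_\cE\,\PP_n\{(\delta\hw-1)h\}.
\]
By \eqref{eq:balance}, $T$ vanishes on $\cV$, so $T(m)=T(r)$. Restoring the arm indices,
we obtain
\begin{equation}\label{eq:decomp}
\one_\cE R_n=\{N_1+T_1(r_1)\}-\{N_0+T_0(r_0)\}.
\end{equation}
By exchangeability, $\E T(h)=\langle\overline w,h\rangle_\omega-\E\{\one_\cE h(X_1)\}$.
Since $\E h(X)=\langle1/\pi,h\rangle_\omega$, the Cauchy--Schwarz inequality and
\eqref{eq:event} give
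\begin{equation}\label{eq:mean}
|\E T(h)-\langle v,h\rangle_\omega|\le\nu_n\|h\|_\omega.
\end{equation}
The vector $D:=\PP_n\{V(1-\delta w)\}$ has mean zero, and $\hw-w=V^\top GD$ on $\cE$.
Using $|1-\delta w|\le1/c_e+\delta|w-1/\pi|$, we find
\begin{equation}\label{eq:D}
\E\|D\|^2\lesssim\frac{K+\zeta^2\Delta_\rho^2}n,\qquad
\E\big(\one_\cE\|\hw-1/\pi\|_n^2\big)\lesssim\frac Kn+\Delta_\rho^2.
\end{equation}
Given all covariates and treatments, the $\varepsilon_i$ are independent and centered,
with variances at most $C_Y$. Hence
\begin{equation}\label{eq:N}
\E N=0,\qquad\E|N|\lesssim\big(\Delta_\rho+\sqrt{K/n}\big)/\sqrt n.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:weight}}

\begin{proof}
Taking $h=\Pi v$ in \eqref{eq:mean} gives $\|\Pi v\|_\omega\le\nu_n$. On $\cE_-$, define
\[
w_-(x):=V(x)^\top\hQ_-^{-1}(\PP_nV)_-,\qquad
H(x):=\frac1nV(x)^\top\Big\{\hQ_-+\frac1nV(x)V(x)^\top\Big\}^{-1}V(x).
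\]
If the first unit is at $(x,\omega)$, the Sherman--Morrison formula gives
$\hw(x)=w_-(x)-H(x)\{w_-(x)-1\}$. Let
\begin{equation}\label{eq:chi}
\chi(x):=\E\big[\one_{\cE_-}H(x)\{w_-(x)-1\}\big],\qquad\chi^*:=\ell\,(w-1)/n.
\end{equation}
By \eqref{eq:event} and \eqref{eq:det2}, $\overline w$ is uniformly within $\nu_n$ of
$\E(\one_{\cE_-}w_-)-\chi$. Both $\E(\one_{\cE_-}w_-)$ and the constant function lie in
$\cV$, so
\begin{equation}\label{eq:v}
\|v+(I-\Pi)(\rho+\chi)\|_\omega\le\nu_n.
\end{equation}

Put $t_n:=(\zeta\sqrt K+\zeta^2\Delta_\rho)/n$. We have $\|\ell\|_\omega^2\le\zeta^2K$ and
$\|\chi^*-\ell\rho/n\|_\omega\le\zeta^2\Delta_\rho/n$, so
$\|\chi^*\|_\omega\lesssim t_n$. Next,
\[
\chi-\chi^*=\E\{\one_{\cE_-}H\,(w_--w)\}+(w-1)\{\E(\one_{\cE_-}H)-\ell/n\}.
\]
On $\cE_-$ we have $0\le H\le2\zeta^2/n$ and
$\|w_--w\|_\omega=\|\hQ_-^{-1}D_-\|\le2\|D_-\|$. By \eqref{eq:D}, the first term has norm
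$O(t_n\zeta/\sqrt n)$. Also
$|H-\ell/n|\le2(\|\hQ_--I\|+\zeta^2/n)\,\ell/n$ on $\cE_-$. By \eqref{eq:event}, the
second term is therefore bounded pointwise by $o(1)|\chi^*|$. Thus
\begin{equation}\label{eq:chibound}
\|\chi\|_\omega\lesssim t_n,\qquad\|\chi-\chi^*\|_\omega=o(t_n).
\end{equation}
Since $\zeta^2/n\to0$, it follows that
$\|\chi-\ell\rho/n\|_\omega=o(\Delta_\rho+\zeta\sqrt K/n)$. Together with \eqref{eq:v}
and $\|\ell\rho\|_\omega\lesssim\zeta\sqrt K$, this proves the remaining claims.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bias}}

We shall split the realized weight into a part that is bounded with high probability and
a part whose $L^2$ norm is $O(\Gamma)$. For a bounded nonrandom function $b$, put
\[
\xi_b:=\one_\cE\,(\hw-\hPi b)=\one_\cE\,V^\top G\,\PP_n\{V(1-\delta b)\},\qquad
A:=1-\delta(b+\xi_b).
\]
On $\cE$ we have $\PP_n(VA)=0$. Thus $b+\xi_b$ is the calibration of the initial weights
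$b$ in the sense of \citet{ds}. In this subsection, a sample consists of covariates and
treatments only. Let $z$ and $z'$ be two samples in $\cE$, and mark quantities computed
from $z'$ by a prime. Since $V^\top G\,\PP_n(VA')=\xi_b-\xi_b'$ and $\PP_n'(VA')=0$,
\begin{equation}\label{eq:two}
\xi_b(x)-\xi_b'(x)=V(x)^\top G\,(\PP_n-\PP_n')(VA').
\end{equation}

\begin{lemma}\label{lem:bounded}
Suppose that $\Lambda\ge1$, $\|b\|_\infty\le\Lambda$, and
$\|\E\xi_b\|_\infty\le\Lambda$. Then, uniformly in $b$ and $\Lambda$,
\[
\sup_x\P\{|\xi_b(x)|>2\Lambda\}\le\nu_n,\qquad
\P\Big\{\max_{i\le n}|\xi_b(X_i)|>10\Lambda\Big\}\le\nu_n.
\]
\end{lemma}

\begin{proof}
Write $\xi=\xi_b$. By \eqref{eq:det1}, $\|\xi\|_\infty\lesssim\zeta\Lambda$ always. Let
$M$ be the smallest number in $[\Lambda,\infty)$ such that
$\sup_x\P\{|\xi(x)|>M\}\le n^{-2}$. It exists by right continuity of distribution
functions. We show that $M\le2\Lambda$.

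\emph{Step 1: values at the sample points.} Form $z'$ from $z$ by replacing the first
unit with an independent copy. Put $S_{\rm in}:=|\xi(X_1)|+|\xi'(X_1')|$ and
$S_{\rm out}:=|\xi'(X_1)|+|\xi(X_1')|$. If both samples lie in $\cE$, apply
\eqref{eq:two} at $X_1$, apply it again at $X_1'$ with the samples exchanged, and add.
This gives
\[
S_{\rm in}\le S_{\rm out}+\frac{2\zeta^2}n(8\Lambda+S_{\rm in}+S_{\rm out}),
\]
and hence $S_{\rm in}\le2S_{\rm out}+\Lambda$. In each term of $S_{\rm out}$, the
function is independent of the evaluation point. Therefore, for $y\ge\Lambda$,
\begin{equation}\label{eq:insample}
\P\{|\xi(X_1)|>5y\}\le2\sup_x\P\{|\xi(x)|>y\}+2\P(\cE^c).
\end{equation}

\emph{Step 2: concentration at a fixed point.} Fix $x$, and let $\mathfrak m$ be a median
of $\xi(x)$. Draw two independent samples $z^0$ and $z^1$. For $\sigma\in\{0,1\}^n$, let
$z^\sigma$ take its $i$th unit from $z^{\sigma_i}$, and let $\xi^\sigma$ and $G^\sigma$
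be computed from $z^\sigma$. Given $(z^0,z^1)$, define
\begin{align*}
\mathcal L&:=\big\{\sigma:z^\sigma\in\cE,\ \xi^\sigma(x)\le\mathfrak m,\
|\xi^\sigma(X_i^j)|\le5M\text{ for all }i\le n,\ j\in\{0,1\}\big\},\\
\mathcal U&:=\big\{\sigma:z^\sigma\in\cE,\ z^{1-\sigma}\in\cE,\
\xi^\sigma(x)\ge\mathfrak m+M/8\big\}.
\end{align*}
For $\sigma\in\mathcal U$, put
$\alpha_i(\sigma):=n^{-1}\sum_{j=0}^1|V(x)^\top G^\sigma V(X_i^j)|$. The samples
$z^\sigma$ and $z^{1-\sigma}$ together contain all $2n$ units, so \eqref{eq:det1} gives
$\|\alpha(\sigma)\|^2\le32\zeta^2/(c_en)$. For every $\sigma'\in\mathcal L$, the function
$A'$ computed from $z^{\sigma'}$ is bounded by $1+\Lambda+5M\le7M$ at all $2n$ units.
Hence \eqref{eq:two} yields
\[
M/8\le\xi^\sigma(x)-\xi^{\sigma'}(x)\le7M\sum_{i:\,\sigma_i\ne\sigma_i'}\alpha_i(\sigma).
\]
It follows that every $\sigma\in\mathcal U$ satisfies
\[
d_T(\sigma,\mathcal L):=\sup_{\alpha\ge0,\,\|\alpha\|\le1}\
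\min_{\sigma'\in\mathcal L}\sum_{i:\,\sigma_i\ne\sigma_i'}\alpha_i\ \ge\ c\sqrt n/\zeta.
\]
For uniform $\sigma$, the convex distance inequality
\citep[Theorem~4.1.1]{talagrand} states that
$\P_\sigma(\mathcal L)\,\P_\sigma\{d_T(\sigma,\mathcal L)\ge t\}\le\exp(-t^2/4)$. So the
smaller of $\P_\sigma(\mathcal L)$ and $\P_\sigma(\mathcal U)$ is at most
$\exp\{-c^2n/(8\zeta^2)\}$. Averaging over $(z^0,z^1)$, we obtain
\begin{equation}\label{eq:tal}
\P(\sigma\in\mathcal U,\ 1-\sigma\in\mathcal L)\le\nu_n.
\end{equation}

Unconditionally, $z:=z^\sigma$ and $z':=z^{1-\sigma}$ are independent samples. The event
in \eqref{eq:tal} is the intersection of $\{z\in\cE,\ \xi(x)\ge\mathfrak m+M/8\}$ and
\[
\{z'\in\cE,\ \xi'(x)\le\mathfrak m,\ |\xi'|\le5M\text{ at all points of $z$ and $z'$}\}.
\]
Given any $z$, the definition of $M$ and \eqref{eq:insample} show that the latter event
has probability at least
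\[
1/2-\P(\cE^c)-n\cdot n^{-2}-n\{2n^{-2}+2\P(\cE^c)\}\ge1/4.
\]
Thus $\P\{\xi(x)\ge\mathfrak m+M/8\}\le\nu_n$. The same argument with the inequalities
reversed gives $\P\{\xi(x)\le\mathfrak m-M/8\}\le\nu_n$. Both bounds are uniform in $x$.

\emph{Step 3: the bound on $M$.} Step~2 and $\|\xi\|_\infty\lesssim\zeta\Lambda$ give
$|\E\xi(x)-\mathfrak m|\le M/4$. Hence $\sup_x\P\{|\xi(x)|>\Lambda+M/2\}\le\nu_n$. By the
minimality of $M$, we have $M\le\Lambda+M/2$, that is, $M\le2\Lambda$. This proves the
first claim. The second follows from \eqref{eq:insample} and a union bound.
\end{proof}

The next lemma supplies initial weights to which Lemma~\ref{lem:bounded} applies. Let
$w^\circ:=\E(\one_\cE\hw)$, where the function $\hw$ is evaluated at a nonrandom point.
Then $w^\circ\in\cV$ and $\|w^\circ\|_\infty\lesssim\zeta$. For bounded $b$, put
\[
u_b:=w^\circ-b,\qquad\Lambda(b):=1+\|b\|_\infty+2\zeta\|u_b\|_\omega.
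\]
Since $\hPi w^\circ=w^\circ$, on $\cE$ we have
\begin{equation}\label{eq:split}
\hw=w^\circ+\xi_b-\hPi u_b=(b+\xi_b)+(u_b-\hPi u_b).
\end{equation}

\begin{lemma}\label{lem:split}
Every bounded $b$ satisfies the hypotheses of Lemma~\ref{lem:bounded} with
$\Lambda=\Lambda(b)$. There is a $b$ with $\Lambda(b)\lesssim1+\zeta\Gamma$ and
$\|u_b\|_\omega\le2\Gamma$. Under Assumption~\ref{ass:spike}, it can be chosen with
$u_b=0$.
\end{lemma}

\begin{proof}
By \eqref{eq:split}, $\E\xi_b=\P(\cE^c)w^\circ+\E(\one_\cE\hPi u_b)$. By \eqref{eq:det2},
its supremum norm is at most $1+\sqrt2\zeta\|u_b\|_\omega\le\Lambda(b)$, which proves the
first claim. Lemma~\ref{lem:bounded} then gives $\E|\xi_b(x)|\le3\Lambda(b)$. Let
$\Lambda_*:=\inf_b\Lambda(b)$, which lies in $[1,\infty)$. Using \eqref{eq:split} again
and taking the infimum over $b$, we get
\begin{equation}\label{eq:abs}
\E\{\one_\cE|\hw(x)|\}\le|w^\circ(x)|+4\Lambda_*\qquad(x\in\mathcal X).
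\end{equation}

Let $z'$ be a random sample, and form $z$ by moving its first unit to $(x,\omega)$. On
$\cE_-$, identity \eqref{eq:two} with $b=0$ gives
\[
|\hw(x)-\hw'(x)|\le\frac{2\zeta^2}n\{2+|\hw'(x)|+\delta_1'|\hw'(X_1')|\}.
\]
The last term in braces has bounded expectation on this event, by exchangeability and
\eqref{eq:det2}. Taking expectations and using \eqref{eq:event} and \eqref{eq:abs},
\[
|\overline w(x)-w^\circ(x)|\lesssim\frac{\zeta^2}n\{|w^\circ(x)|+\Lambda_*\}.
\]
Since $\zeta^2/n\to0$ and $|\overline w|\le|v|+1/c_e$, it follows that
$|w^\circ|\le2|v|+t$ on $\mathcal X$, where $t:=2/c_e+\Lambda_*/2$. Let $b$ be $w^\circ$
truncated to $[-t,t]$. Then $|u_b|\le2|v|$, so $\|u_b\|_\omega\le2\Gamma$ and
\[
\Lambda_*\le\Lambda(b)\le1+2/c_e+\Lambda_*/2+4\zeta\Gamma.
\]
Hence $\Lambda_*\lesssim1+\zeta\Gamma$, and the same bound holds for $\Lambda(b)$.

Under Assumption~\ref{ass:spike}, applied to $w^\circ$, this $b$ satisfies
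\[
4\Gamma^2\ge\|u_b\|_\omega^2\ge
c_ec_s\zeta_K^{-2}\big(c_s\|w^\circ\|_\infty-\|b\|_\infty\big)_+^2.
\]
Thus $\|w^\circ\|_\infty\lesssim1+\zeta\Gamma$, and $b$ may be replaced by $w^\circ$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
The statement about the mean follows from \eqref{eq:decomp}, \eqref{eq:mean}, and
\eqref{eq:N}. Take $b$ from Lemma~\ref{lem:split}, and write $\Lambda=\Lambda(b)$ and
$u=u_b$. By \eqref{eq:split},
\[
T(h)=T_b(h)+\one_\cE\,\PP_n\{\delta(u-\hPi u)h\},\qquad T_b(h):=-\one_\cE\,\PP_n(Ah).
\]
The second term is bounded by $\|u\|_n\|h\|_n$, whose mean is at most
$\|u\|_\omega\|h\|_\omega$. We claim that
\begin{equation}\label{eq:Tb}
\E|T_b(h)-\E T_b(h)|\lesssim\Lambda\|h\|_\omega/\sqrt n.
\end{equation}

By scaling, it suffices to obtain the bound $\Lambda/\sqrt n$ when $\|h\|_\omega\le1$. We
always have $|T_b(h)|\lesssim\zeta\Lambda\,\PP_n|h|$, and
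$\E\{|h|\one(|h|>n)\}\le1/(c_en)$. The part of $h$ exceeding $n$ in absolute value thus
contributes $O(\zeta\Lambda/n)$, and we may assume that $\|h\|_\infty\le n$.

Form $z'$ from $z$ by resampling the first unit. Suppose that both lie in $\cE$, and put
$\widetilde h:=h-\hPi h$, with the fit computed from $z$. Since $A$ and $A'$ are
orthogonal to $\cV$ in their own samples, $\PP_n(Ah)=\PP_n(A\widetilde h)$ and
$\PP_n'(A'h)=\PP_n'(A'\widetilde h)$. Since $A-A'$ is $\delta$ times an element of $\cV$,
the normal equations give $\PP_n(A\widetilde h)=\PP_n(A'\widetilde h)$. Therefore
\[
T_b(h)-T_b'(h)=-(\PP_n-\PP_n')(A'\widetilde h).
\]
By Lemma~\ref{lem:bounded}, outside an event of probability $\nu_n$, both samples lie in
$\cE$ and $|A'|\le12\Lambda$ at the two versions of the first unit. In that case,
\[
|T_b(h)-T_b'(h)|\le12\Lambda\{|\widetilde h(X_1)|+|\widetilde h(X_1')|\}/n.
\]
By exchangeability, \eqref{eq:det1}, and \eqref{eq:det2},
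$\E\{\one_\cE\widetilde h(X_1)^2\}=\E(\one_\cE\PP_n\widetilde h^2)\lesssim1$. By
independence and \eqref{eq:det2}, $\E\{\one_\cE\widetilde h(X_1')^2\}\lesssim1$. The
Efron--Stein inequality now gives
\[
\Var\{T_b(h)\}\le\frac n2\E\{T_b(h)-T_b'(h)\}^2
\lesssim\frac{\Lambda^2}n+n(\zeta\Lambda n)^2\nu_n\lesssim\frac{\Lambda^2}n,
\]
which proves \eqref{eq:Tb}. With $h=r$ and \eqref{eq:mean}, we conclude that
\[
\E|T(r)-B|\lesssim\Delta_m\Big(\frac{1+\zeta\Gamma}{\sqrt n}+\|u\|_\omega\Big).
\]
Here $\|u\|_\omega\le2\Gamma$ in general, and $u=0$ under Assumption~\ref{ass:spike}.
Combining this with \eqref{eq:decomp} and \eqref{eq:N} proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Consider laws with $Y(\omega)=h_\omega(X)+\varepsilon_\omega$, where $\varepsilon_0$ and
$\varepsilon_1$ are independent $N(0,C_Y)$ variables, independent of $(X,W)$. Let
$\P^{(0)}$ be the law with $h_0=h_1=0$, and let $\P^{(1)}$ be the law with
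\[
h_\omega=(2\omega-1)\,\eta_\omega
\frac{(I-\Pi_\omega)v_\omega}{\|(I-\Pi_\omega)v_\omega\|_\omega},
\]
where $0/0:=0$. Both belong to $\mathcal M_n$ for large $n$. By
Proposition~\ref{prop:weight}, under $\P^{(1)}$ we have
$B_1-B_0=\sum_\omega\eta_\omega\Gamma_\omega+O(\nu_n)$. Together with
$|B_\omega|\le\eta_\omega\Gamma_\omega$, this proves \eqref{eq:worst}.

Suppose that (a) holds. Then $\Delta_{\rho,\omega}\to0$ by Proposition~\ref{prop:weight},
and Theorem~\ref{thm:bias} gives (b). Markov's inequality and \eqref{eq:event} show that
(b) implies (c).

Suppose that (c) holds. Under $\P^{(0)}$, given the covariates and treatments,
$\one_\cE\sqrt nR_n$ is centered normal with variance
\[
S_n:=C_Y\one_\cE\sum_\omega\PP_n\{\delta_\omega(\hw_\omega-1/\pi_\omega)^2\}.
\]
Thus $S_n\to0$ in probability. It is bounded by \eqref{eq:det2}, so $\E S_n\to0$.
Jensen's inequality gives $\Gamma_\omega^2\le\E S_n/C_Y+\nu_n\to0$.

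It remains to derive the product rate. Put
$y_n:=\sqrt n\sum_\omega\eta_\omega\Gamma_\omega$. Under $\P^{(1)}$,
Theorem~\ref{thm:bias} gives $\E(\one_\cE\sqrt nR_n)=y_n+o(1)$, so (b) implies $y_n\to0$.
If instead (c) and Assumption~\ref{ass:spike} hold, then $\Delta_{\rho,\omega}\to0$ by
the preceding paragraph and Proposition~\ref{prop:weight}. Theorem~\ref{thm:bias} then
gives $\sqrt nR_n=y_n+o_\P(1+y_n)$ under $\P^{(1)}$, and (c) again forces $y_n\to0$.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:explicit} and \ref{cor:ci}}

\begin{proof}[Proof of Corollary~\ref{cor:explicit}]
We argue directly, to allow $\log(2K)$ in place of $\log n$. The exponential bound in
\eqref{eq:event} still tends to zero, and \eqref{eq:decomp}, \eqref{eq:D}, and
\eqref{eq:N} remain valid. On $\cE$,
\[
T(r)=\PP_n\{(\delta/\pi-1)r\}+\PP_n\{\delta(w-1/\pi)r\}+D^\top G\,\PP_n(\delta Vr).
\]
The first average and $\PP_n(\delta Vr)$ are centered, with second moments
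$O(\Delta_m^2/n)$ and $O(\zeta^2\Delta_m^2/n)$. By the Cauchy--Schwarz inequality and
\eqref{eq:D},
$\E|T(r)|\lesssim\Delta_m(n^{-1/2}+\Delta_\rho+\zeta\sqrt K/n)=o(n^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ci}]
By Theorem~\ref{thm:main} and the law of large numbers, it suffices to show that
$\PP_n(\widehat\psi-\psi)^2=o_\P(1)$. Apart from $\htau-\tau$, each arm contributes to
$\widehat\psi-\psi$, up to sign, the terms
\[
\delta(\hw-1/\pi)\varepsilon+(1-\delta\hw)\hPi\varepsilon+(1-\delta\hw)(\hPi r-r).
\]
We work on $\cE$. The first term has empirical mean square $o_\P(1)$ by \eqref{eq:D}. So
does the second, because $\hPi\varepsilon(x)$ has conditional second moment at most
$2C_Y\zeta^2/n$ and $\PP_n(1-\delta\hw)^2\lesssim1$. For the third, \eqref{eq:split} and
Lemmas~\ref{lem:bounded} and \ref{lem:split} give, with probability tending to one,
\[
\max_i\delta_i|\hw(X_i)|\le11\Lambda(b)+\sqrt n\|u_b\|_n=O_\P(1+\sqrt n\,\Gamma),
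\]
while $\PP_n(\hPi r-r)^2=O_\P(\Delta_m^2)$. Now apply \eqref{eq:new}.
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:holder} and Corollary~\ref{cor:threshold}}

We use the following standard facts; see \citet[Chapters~4, 5, 7, and 12]{dl} and
\citet{bcck}. Suppose that $X$ has a density bounded above and away from zero. Then both
sieves have bases that satisfy Assumption~\ref{ass:sieve}(i)--(ii) with
$\zeta_K^2\asymp K$. A function with bounded H\"older norm of order $s$ is uniformly
within $O(J^{-s})$ of the sieve, where $s\le p$ for splines and the norm is periodic for
trigonometric polynomials. Also $\|\nabla a\|_\infty\lesssim J\|a\|_\infty$ for
$a\in\cV$, within each cell in the case of splines. Hence $|a|\ge\|a\|_\infty/2$ on a set
of volume at least $cJ^{-d}$, and Assumption~\ref{ass:spike} holds. Under such densities,
$\|\cdot\|_\omega$ is equivalent to the Lebesgue norm $\|\cdot\|_2$. We write
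$\dist(h):=\inf_{a\in\cV}\|h-a\|_2$.

The main step is to show that, for the trigonometric sieve, the function $\chi$ in
\eqref{eq:chi} can be approximated as well as the law of $(X,W)$. We approximate $\chi$
by polynomials in that law and apply the Markov brothers' inequality: a real polynomial
$F$ of degree $k$ satisfies $\max_{[-1,1]}|F'|\le k^2\max_{[-1,1]}|F|$. This inequality
is applied to expectations of random matrix polynomials, for a different purpose, by
\citet{cgtv}.

For $0<c_0\le1/4$, let $\mathcal G(c_0)$ be the set of densities $g$ of $(X,W)$ on
$[0,1]^d\times\{0,1\}$ such that $c_0\le g\le1/c_0$. We extend them periodically in $x$.

\begin{lemma}\label{lem:trig}
Consider the trigonometric sieve with $K\log n/n\to0$. Suppose that $g$ is a density of
$(X,W)$ with $2c_0\le g\le1/(2c_0)$, and that $g(\cdot,0)$ and $g(\cdot,1)$ have periodic
H\"older norms of order $s>0$ bounded by a constant. Then, uniformly over such $g$,
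\[
\dist(\chi)\lesssim\frac KnJ^{-s},\qquad\dist(\chi-\chi^*)=o\Big(\frac KnJ^{-s}\Big).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: invariant polynomials.} Call $\Phi$ an invariant polynomial of degree $k$
if $\Phi(g)(x)$ is a finite sum of terms
\begin{equation}\label{eq:inv}
\int F(x_1,\dots,x_j)\prod_{i=1}^jg(x+x_i,\omega_i)\,dx_1\cdots dx_j,\qquad0\le j\le k,
\end{equation}
where $F$ is bounded, $\omega_i\in\{0,1\}$, and each $x_i$ ranges over $[0,1]^d$. Put
$\|\Phi\|_*:=\sup_{g'\in\mathcal G(c_0)}\|\Phi(g')\|_2$. We claim that, for $k\ge1$ and
$g$ as in the lemma,
\begin{equation}\label{eq:poly}
\dist\{\Phi(g)\}\lesssim k^{2+s}J^{-s}\|\Phi\|_*.
\end{equation}
By Jackson's theorem there is a $\widetilde g$, trigonometric of degree at most
$\lfloor J/k\rfloor$ in each coordinate of $x$, such that
$t:=\|g-\widetilde g\|_\infty\lesssim(k/J)^s$. By adding a constant, we may assume that it
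has total integral one. A product of at most $k$ translates of $\widetilde g$ has degree
at most $J$, so \eqref{eq:inv} shows that $\Phi(\widetilde g)\in\cV$. If $t=0$, this
proves \eqref{eq:poly}. If $t>c_0$, then \eqref{eq:poly} follows from
$\dist\{\Phi(g)\}\le\|\Phi\|_*$. Otherwise, $g_y:=g+yc_0(\widetilde g-g)/t$ belongs to
$\mathcal G(c_0)$ for $|y|\le1$, and $y\mapsto\Phi(g_y)$ is a polynomial of degree at
most $k$ with values in $L^2$. Applying the Markov brothers' inequality to its inner
product with each unit vector gives
\[
\|\Phi(\widetilde g)-\Phi(g)\|_2=\|\Phi(g_{t/c_0})-\Phi(g_0)\|_2\le k^2(t/c_0)\|\Phi\|_*,
\]
which proves \eqref{eq:poly}.

\emph{Step 2: polynomial approximation.} The functions $\chi$ and $\chi^*$ do not depend
on the choice of basis. In this step, all Gram matrices refer to the real trigonometric
basis $U$ that is orthonormal for Lebesgue measure. Thus $\|U(x)\|^2=K$, and
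$U(x)^\top U(x')$ depends only on $x-x'$. Put $\hQ_x:=\hQ_-+U(x)U(x)^\top/n$,
$\gamma:=c_0/2$, and $F_k(S):=\gamma\sum_{j=0}^{k-1}(I-\gamma S)^j$. Define
\begin{align*}
\chi_k(x)&:=\frac1n\E\Big[U(x)^\top F_k(\hQ_x)U(x)\,
\big\{U(x)^\top F_k(\hQ_-)(\PP_nU)_--1\big\}\Big],\\
\chi_k^*(x)&:=\frac1nU(x)^\top F_k(Q_\omega)U(x)\,
\big\{U(x)^\top F_k(Q_\omega)\,\E U(X)-1\big\}.
\end{align*}
Expanding either expression gives integrals of products of inner products
$U(\cdot)^\top U(\cdot)$, evaluated at $x$ and at no more than $2k$ independent
observations. Translating each of these observations by $x$ puts the integral in the form
\eqref{eq:inv}. So $\chi_k$ and $\chi_k^*$ are invariant polynomials of degree $2k$, and
$\chi_0=\chi_0^*=0$.

Let $\theta:=1-\gamma^2$, and choose an integer $L\asymp\log n$ with
$\theta^L\le n^{-s-1}$. We claim that
\begin{equation}\label{eq:approx}
\|\chi-\chi_k\|_*+\|\chi^*-\chi_k^*\|_*\lesssim\frac Kn\theta^k\qquad(0\le k\le L).
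\end{equation}
Fix a density in $\mathcal G(c_0)$. On $\cE_-$, the matrices $Q_\omega$, $\hQ_-$, and
$\hQ_x$ have spectra in $[\gamma,1/\gamma]$. For any such matrix $S$, we have
$\|F_k(S)\|\le1/\gamma$ and $\|S^{-1}-F_k(S)\|\le\theta^k/\gamma$. Moreover, $\|\E U\|$
is bounded, $\|(\PP_nU)_-\|$ is bounded on $\cE_-$, and $\|U^\top\alpha\|_2=\|\alpha\|$.
Bounding the first factor in each definition uniformly and the second in $L^2$ proves
\eqref{eq:approx}, except for the contribution of $\cE_-^c$ to $\chi_k$.

For positive semidefinite $S$, we have $\|F_k(S)\|\le k\gamma\exp(k\gamma\|S\|)$. Also
$\|\hQ_x\|\le\|\hQ_-\|+1$. The integrand defining $\chi_k$ is therefore bounded by
$n^C\exp(2L\gamma\|\hQ_-\|)$ for a constant $C$. By \eqref{eq:chernoff},
$\P(\|\hQ_-\|\ge y)\le K\exp(-ny/K)$ for $y\ge8/c_0$. Since $L\asymp\log n=o(n/K)$, it
follows that $\E\exp(4L\gamma\|\hQ_-\|)$ is bounded by a power of $n$. By the
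Cauchy--Schwarz inequality and \eqref{eq:event}, the contribution of $\cE_-^c$ is at most
$\nu_n$, which is $O(K\theta^L/n)$. This proves \eqref{eq:approx}.

\emph{Step 3: summation.} Write $\chi=\sum_{k=1}^L(\chi_k-\chi_{k-1})+(\chi-\chi_L)$. By
\eqref{eq:poly} and \eqref{eq:approx},
\[
\dist(\chi)\lesssim\frac Kn\Big(J^{-s}\sum_{k\ge1}k^{2+s}\theta^k+n^{-s-1}\Big)
\lesssim\frac KnJ^{-s}.
\]
Next, put $\Psi:=\chi-\chi^*$ and $\Psi_k:=\chi_k-\chi_k^*$. The bound
\eqref{eq:chibound} is uniform over $\mathcal G(c_0)$, so $\|\Psi\|_*=o(K/n)$. For fixed
$k_0\ge1$, \eqref{eq:approx} then gives
$\|\Psi_{k_0}\|_*\lesssim(K/n)\{\theta^{k_0}+o(1)\}$. Telescoping from $\Psi_{k_0}$ in
the same way yields
\[
\limsup_n\ \sup_g\ \frac{nJ^s}K\dist(\Psi)\lesssim\sum_{k\ge k_0}k^{2+s}\theta^k,
\]
with a constant that does not depend on $k_0$. Let $k_0\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:holder}]
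\emph{Upper bound.} Over $\mathcal P$, we have $\Delta_m\lesssim J^{-s_m}$ and
$\Delta_\rho\lesssim J^{-s_e}$. For splines, Proposition~\ref{prop:weight} gives
$\Gamma\lesssim J^{-s_e}+K/n$. For the trigonometric sieve, the functions
$g(\cdot,\omega)=f\pi_\omega$ are H\"older of order $\min(s_e,s_f)$, so \eqref{eq:v} and
Lemma~\ref{lem:trig} give
\[
\Gamma\lesssim J^{-s_e}+(K/n)J^{-\min(s_e,s_f)}\lesssim J^{-s_e}+(K/n)J^{-s_f}.
\]
In both cases, $|B_\omega|\le\Gamma_\omega\Delta_{m,\omega}\lesssim\beta_n$.
Theorem~\ref{thm:bias} with $\kappa_n=\zeta_K/\sqrt n$ gives the stated remainder bound.

\emph{Lower bound.} For the trigonometric sieve, let $\phi(x):=\cos\{2\pi(J+1)x_1\}$. For
splines, fix a nonzero smooth function $\varphi\ge0$ with compact support in $(0,1)^d$,
and let
\[
\phi(x):=\sum_{j\in\{0,\dots,J-1\}^d}(\partial_1^{2p}\varphi)(Jx-j).
\]
In both cases, $\phi$ is uniformly bounded, its H\"older norm of any fixed order $s$ is
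$O(J^s)$, and $\|\phi\|_2$ is a positive constant. It is also orthogonal to $\cV$ for
Lebesgue measure; for splines, this follows by integrating by parts, since $2p>p$. Hence
$\phi^\perp:=(I-\Pi_1)\phi$ satisfies
$\langle\phi,\phi^\perp\rangle_1=\langle\phi^\perp,\phi^\perp\rangle_1\asymp1$ throughout
$\mathcal P$.

Take $m_1=c_1J^{-s_m}\phi$, $m_0=0$, and independent $N(0,C_Y)$ errors. The constant
$c_1>0$ is chosen small enough that the three laws below belong to $\mathcal P$. Then
$B_0=0$, and \eqref{eq:v} for the treated arm gives
\begin{equation}\label{eq:lower}
B_1=-c_1J^{-s_m}\langle\rho+\chi,\phi^\perp\rangle_1+O(\nu_n).
\end{equation}

\emph{First law: $f=1$ and $e=1/2+\lambda\phi$, with $\lambda=c_1J^{-s_e}$.} Here
$\rho=1-4\lambda\phi+O(\lambda^2)$ uniformly, so
$|\langle\rho,\phi^\perp\rangle_1|\gtrsim J^{-s_e}$. For the trigonometric sieve,
Lemma~\ref{lem:trig} with $s=s_e$ gives $\langle\chi,\phi^\perp\rangle_1=o(J^{-s_e})$,
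and therefore $|B_1|\gtrsim J^{-s_m-s_e}$. For splines, \eqref{eq:chibound} gives
$|\langle\chi,\phi^\perp\rangle_1|\lesssim K/n$. The same lower bound then holds whenever
$J^{-s_e}\ge C_1K/n$, where $C_1$ is a sufficiently large constant.

\emph{Second law, for splines: $f=1$ and $e=1/2$.} Now $\rho=1$, $w=2$,
$\chi^*=\ell/n$, and $\phi^\perp=\phi$. Inside a cell, each coordinate of $V$ is a
polynomial of degree at most $p$ in $x_1$. Leibniz's rule and the Cauchy--Schwarz
inequality give, for every nonzero $a\in\cV$,
\[
\partial_1^{2p}\ell(x)=\binom{2p}p\|\partial_1^pV(x)\|^2
\ge\frac{\{\partial_1^pa(x)\}^2}{\langle a,a\rangle_1}.
\]
Let $\mathsf B$ be the cardinal B-spline of degree $p$. Its $p$th derivative is a nonzero
integer on each unit interval of its support. Its integer translates sum to one, and at
most $p+1$ of them are nonzero at any point. Given $x$, we can thus choose integers $k_i$
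with $\mathsf B(Jx_i-k_i)\ge1/(p+1)$ for all $i$. The function
$a(x'):=\prod_i\mathsf B(Jx_i'-k_i)$ has $|\partial_1^pa(x)|\gtrsim J^p$ and
$\langle a,a\rangle_1\lesssim J^{-d}$. So $\partial_1^{2p}\ell\gtrsim J^{2p}K$ inside
every cell, and integration by parts gives
\[
\int\ell\phi=J^{-2p}\int\partial_1^{2p}\ell(x)\sum_j\varphi(Jx-j)\,dx\gtrsim K.
\]
By \eqref{eq:chibound} and \eqref{eq:lower}, $|B_1|\gtrsim(K/n)J^{-s_m}$. This is of
order $\beta_n$ whenever $J^{-s_e}<C_1K/n$, and the first law covers the other case.

\emph{Third law, for the trigonometric sieve: $e=1/2$ and $f=1+\lambda\phi$, with
$\lambda=c_1J^{-s_f}$.} Again $\rho=1$ and $\chi^*=\ell/n$. In the basis $U$, we have
$Q_1=(I+\lambda S)/2$, where $S:=\int\phi\,UU^\top$ satisfies $\|S\|\le1$. The Fourier
coefficient of the squared Dirichlet kernel at frequency $(J+1,0,\dots,0)$ is
$J(2J+1)^{d-1}\ge K/3$. Hence $U^\top SU=J(2J+1)^{d-1}\phi$ and, uniformly in $x$,
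\[
\ell=2K-2\lambda J(2J+1)^{d-1}\phi+O(\lambda^2K).
\]
Thus $|\langle\chi^*,\phi^\perp\rangle_1|\gtrsim(K/n)J^{-s_f}$. Lemma~\ref{lem:trig} with
$s=s_f$ shows that $\langle\chi-\chi^*,\phi^\perp\rangle_1$ is of smaller order. By
\eqref{eq:lower}, $|B_1|\gtrsim(K/n)J^{-s_m-s_f}$.

For each sieve and each $n$, one of these laws has $|B_1-B_0|\gtrsim\beta_n$. Under that
sequence of laws, $|R_n|\ge c\beta_n-o_\P(\beta_n+n^{-1/2})$. Together with the upper
bound, this proves the last two assertions.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:threshold}]
Put $t:=d/\{2(s_m+s_e)\}$. The condition $\sqrt n\beta_n\to0$ says that
$K/n^t\to\infty$ and $K^{1-(s_m+s_*)/d}=o(\sqrt n)$. These requirements and
$K\log n/n\to0$ can hold together only if $t<1$ and $t\{1-(s_m+s_*)/d\}<1/2$. Conversely,
under these two inequalities they hold for $K\asymp n^{t'}$ with $t'$ slightly larger
than $t$. The two inequalities are $2s_m+2s_e>d$ and $2s_m+s_e+s_*>d$.
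\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Belloni et~al.(2015)]{bcck}
Belloni, A., Chernozhukov, V., Chetverikov, D., and Kato, K. (2015). Some new asymptotic
theory for least squares series: Pointwise and uniform results. \emph{Journal of
Econometrics}, 186:345--366.

\bibitem[Cattaneo et~al.(2019)]{cjm}
Cattaneo, M.~D., Jansson, M., and Ma, X. (2019). Two-step estimation and inference with
possibly many included covariates. \emph{Review of Economic Studies}, 86:1095--1122.

\bibitem[Chattopadhyay and Zubizarreta(2023)]{cz}
Chattopadhyay, A. and Zubizarreta, J.~R. (2023). On the implied weights of linear
regression for causal inference. \emph{Biometrika}, 110:615--629.

\bibitem[Chen et~al.(2024)]{cgtv}
Chen, C.-F., Garza-Vargas, J., Tropp, J.~A., and van Handel, R. (2024). A new approach to
strong convergence. arXiv:2405.16026.

\bibitem[Deville and S\"arndal(1992)]{ds}
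Deville, J.-C. and S\"arndal, C.-E. (1992). Calibration estimators in survey sampling.
\emph{Journal of the American Statistical Association}, 87:376--382.

\bibitem[DeVore and Lorentz(1993)]{dl}
DeVore, R.~A. and Lorentz, G.~G. (1993). \emph{Constructive Approximation}. Springer.

\bibitem[Hahn(1998)]{hahn}
Hahn, J. (1998). On the role of the propensity score in efficient semiparametric
estimation of average treatment effects. \emph{Econometrica}, 66:315--331.

\bibitem[Han and Ding(2026)]{hd}
Han, F. and Ding, P. (2026). Imputation is all you need: double robustness,
semiparametric efficiency, and automatic covariate balance for estimating the average
treatment effect. arXiv:2609.38692.

\bibitem[Imbens et~al.(2005)]{inr}
Imbens, G.~W., Newey, W.~K., and Ridder, G. (2005). Mean-square-error calculations for
average treatment effects. Working paper.

\bibitem[Lei and Ding(2021)]{ld}
Lei, L. and Ding, P. (2021). Regression adjustment in completely randomized experiments
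with a diverging number of covariates. \emph{Biometrika}, 108:815--828.

\bibitem[Liu et~al.(2017)]{lmnr}
Liu, L., Mukherjee, R., Newey, W.~K., and Robins, J.~M. (2017). Semiparametric efficient
empirical higher order influence function estimators. arXiv:1705.07577.

\bibitem[Liu et~al.(2026)]{llgl}
Liu, N., Li, C., Gu, Y., and Liu, L. (2026). Stabilized higher-order influence functions:
Statistical theory of a class of bilinear forms. arXiv:2607.04743.

\bibitem[Lu et~al.(2023)]{lyw}
Lu, X., Yang, F., and Wang, Y. (2023). Debiased regression adjustment in completely
randomized experiments with moderately high-dimensional covariates. arXiv:2309.02073.

\bibitem[McClean et~al.(2024)]{mcclean}
McClean, A., Balakrishnan, S., Kennedy, E.~H., and Wasserman, L. (2024). Double cross-fit
doubly robust estimators: Beyond series regression. arXiv:2403.15175.

\bibitem[McGrath and Mukherjee(2022)]{mm}
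McGrath, S. and Mukherjee, R. (2022). Nuisance function tuning and sample splitting for
optimally estimating a doubly robust functional. arXiv:2212.14857.

\bibitem[Newey(1994)]{newey94}
Newey, W.~K. (1994). The asymptotic variance of semiparametric estimators.
\emph{Econometrica}, 62:1349--1382.

\bibitem[Newey and Robins(2018)]{nr}
Newey, W.~K. and Robins, J.~M. (2018). Cross-fitting and fast remainder rates for
semiparametric estimation. arXiv:1801.09138.

\bibitem[Robins et~al.(2009)]{robins09}
Robins, J., Tchetgen Tchetgen, E., Li, L., and van der Vaart, A. (2009). Semiparametric
minimax rates. \emph{Electronic Journal of Statistics}, 3:1305--1321.

\bibitem[Song(2025)]{song}
Song, D. (2025). Neumann-series corrections for regression adjustment in randomized
experiments. arXiv:2511.08539.

\bibitem[Talagrand(1995)]{talagrand}
Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product
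spaces. \emph{Publications Math\'ematiques de l'IH\'ES}, 81:73--205.

\bibitem[Tropp(2012)]{tropp}
Tropp, J.~A. (2012). User-friendly tail bounds for sums of random matrices.
\emph{Foundations of Computational Mathematics}, 12:389--434.

\bibitem[Wang et~al.(2023)]{wang}
Wang, R., Su, M., and Wang, Q. (2023). Distributed nonparametric regression imputation
for missing response problems with large-scale data. \emph{Journal of Machine Learning
Research}, 24.

\end{thebibliography}

\end{document}
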